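# A short proof of the regret bound for online robust non-stationary estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Clipped Stochastic Gradient Descent (SGD) can track the minimizer of a strongly convex loss on a stream that drifts, has heavy tails and is adversarially corrupted. This is the main theorem of Sankararaman and Narayanaswamy (NeurIPS 2023). We give a self-contained proof of about one page. It measures the error $x$ by $\sqrt{\|x\|^2+r^2}$ in place of $\|x\|^2$. Because this function is Lipschitz, *(i)* drift, *(ii)* corruptions and *(iii)* clipping each cost one triangle inequality, and *(iv)* the remaining randomness is a single scalar martingale with bounded increments. No inductive control of the iterates and no union bound is needed. The proof covers every step size and every clipping level allowed in the original theorem, and gives smaller exponents for drift and corruptions. The original statements contain a few slips, and we show by counterexamples that the amendments we make are necessary.

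## 1 Introduction

An estimator that runs on a live data stream has to follow real changes in the data while ignoring outliers. Sankararaman and Narayanaswamy [1] give a high-probability regret bound showing that clipped SGD with a constant step size does both, even when the gradient noise has only two moments.

Their proof expands the squared error. The noise then appears multiplied by the error itself, so concentration requires a bound on the very quantity being estimated. Much of their argument is spent breaking this circle. We use a potential for which the circle does not arise.

### 1.1 Problem Setup

We work in the model of [1]. Fix a loss $\mathcal L:\mathbb R^d\times\mathbb R^p\to\mathbb R$, a parameter set $\Theta\subset\mathbb R^p$ and distributions $\mathbb P_1,\dots,\mathbb P_T$. Write
$$\mathcal R_t(\theta)=\mathbb E_{Z\sim\mathbb P_t}[\mathcal L(Z,\theta)],\qquad \theta_t^*=\arg\min_{\theta\in\Theta}\mathcal R_t(\theta).$$

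**Interaction protocol:** The clean samples $Z_t\sim\mathbb P_t$ are independent. In round $t$ the estimator sees $X_t=Z_t+C_t$ and returns $\theta_t\in\Theta$. The corruption $C_t$ is any measurable function of $Z_1,\dots,Z_t$ and of the earlier corruptions and outputs.

**Regret, drift and corruptions:** With $l_t=\|\theta_t-\theta_t^*\|$ in the Euclidean norm, set
$$\mathrm{Reg}_T=\sum_{t=1}^T l_t,\qquad \Phi_T=\sum_{t=2}^T\|\theta_t^*-\theta_{t-1}^*\|,\qquad \Lambda_T=\sum_{t=1}^T\mathbf 1_{C_t\ne0}.$$
The count $\Lambda_T$ may be random.

### 1.2 Main Contributions

1. **A short proof.** Section 8 bounds the regret for all step sizes using one scalar recursion and one exponential moment. Both are proved from scratch.

2. **The full theorem, with better exponents.** The bound implies the main result of [1] in its tuned form (Theorem 5.1 there) and in its general form (Theorem 20.1 there). See Corollaries 4.2 and 9.1. Neither form is true exactly as printed, and Section 10 gives a counterexample for each amendment.

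| | [1] | This paper |
|---|---|---|
| Martingales | two for each time $t$, with a union bound | one in total |
| Control of the iterates | induction, truncation and a contradiction argument | not needed |
| Clipping | vector bias and variance estimates | Lipschitz continuity and one scalar inequality |
| Drift term | $T^{4\alpha/3}\Phi_T+T^{1/2+5\alpha/6}\sqrt{\Phi_T}$ | $T^{\alpha}\Phi_T$ |
| Noise term | $T^{1-\alpha/3}\ln(T/\delta)$ | $T^{1-\alpha/3}+T^{\alpha/3}\ln(1/\delta)$ |
| Corruption term | $T^{3\alpha/2}\Lambda_T$ | $T^{\alpha/3}\Lambda_T$ |

Table 1: The two analyses under the tuning of [1, Theorem 5.1]. Problem constants and the initial error are omitted.

**Organization of the Paper:** Sections 2 and 3 give the assumptions and the algorithm. Section 4 states the tuned bounds, and Sections 5–7 discuss them. The proof is in Section 8, which can be read directly after Section 3. Sections 9 and 10 only compare its conclusion with the formulas in [1].

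## 2 Model Assumptions

These are the assumptions of [1]. They hold for every $t$.

**Assumption 2.1 (Strong convexity).** $\mathcal R_t$ is $m$-strongly convex and $M$-smooth, with $0<m\le M$.

**Assumption 2.2 (Domain).** $\Theta$ is closed and convex, with diameter $\mathcal D$.

**Assumption 2.3 (Bounded true gradient).** $\|\nabla\mathcal R_t(\theta)\|\le G$ on $\Theta$, for a known $G>0$.

**Assumption 2.4 (Second moment).** For $\theta\in\Theta$ and $Z\sim\mathbb P_t$, the vector $\nabla\mathcal L(Z,\theta)$ has mean $\nabla\mathcal R_t(\theta)$ and covariance at most $\Sigma$. The matrix $\Sigma$ is unknown to the algorithm.

We write $\sigma^2=\mathrm{Tr}(\Sigma)$ and $s=\sqrt{G^2+\sigma^2}$. Smoothness is used only in the optional Remark 9.2.

## 3 The clipped SGD Algorithm

Let $\Pi$ be the projection onto $\Theta$. Let $\mathrm{clip}(x)=\min\{1,\lambda/\|x\|\}\,x$, which is the projection onto the ball of radius $\lambda$. Both maps are 1-Lipschitz, as are all projections onto closed convex sets. Starting from $\theta_0\in\Theta$, clipped SGD with step size $\eta$ outputs
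$$\theta_t=\Pi\big(\theta_{t-1}-\eta\,\mathrm{clip}(\nabla\mathcal L(X_t,\theta_{t-1}))\big).\tag{1}$$

## 4 Regret bounds in the general heavy-tailed case

**Theorem 4.1 (Tuned version of Theorem 8.1).** *Run (1) with $\eta=1/(mT^\alpha)$ and $\lambda=2GT^\beta$, where $\alpha\in[0,1]$ and $\beta\ge0$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T\le\underbrace{2T^\alpha(l_1+\Phi_T)}_{\text{initial error and drift}}+\underbrace{\frac{2sT^{1-\alpha/2}}{m}+\frac{\sigma^2T^{1-\beta}}{mG}+\frac{8GT^\beta}{m}\ln\frac1\delta}_{\text{noise}}+\underbrace{\Lambda_T\min\Big\{\frac{8GT^\beta}{m},\,2\mathcal DT^\alpha\Big\}}_{\text{corruptions}}.\tag{2}$$

**Corollary 4.2 (Theorem 5.1 of [1]).** *Let $\beta=\alpha/3$, $T\ge2$ and $\sigma>0$. With probability at least $1-\delta$,*
$$\mathrm{Reg}_T\le 2T^\alpha l_1+K\left(\frac{G\sigma T^{4\alpha/3}\Phi_T}{m^{3/2}}+\frac{T^{1-\alpha/3}(G\sigma)^2\ln(T/\delta)}{m}+\frac{T^{3\alpha/2}\Lambda_TG^2\sigma\sqrt{\mathcal D}}{m}\right).\tag{3}$$
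*Here $K$ is an absolute constant if $m\le1\le\min\{G,\sigma\}$, and otherwise depends only on $m,G,\sigma$. For $\alpha\le3/4$ the term $2T^\alpha l_1$ can be dropped.*

The bound printed in [1, Theorem 5.1] has an additional term in $\sqrt{\Phi_T}$, which we do not need. It omits the initial error, although its formal version [1, Theorem 20.1] keeps it. Example 10.1 shows that this term is necessary for $\alpha>3/4$, and that the constant in the printed bound cannot be uniform as $\sigma\to0$.

**Corollary 4.3 (Sub-gaussian exponents from two moments).** *Let $\beta=\alpha/2$ and fix $m,G,\sigma$. With probability at least $1-\delta$,*
$$\mathrm{Reg}_T=O\Big(T^\alpha(l_1+\Phi_T)+T^{1-\alpha/2}+T^{\alpha/2}\big(\Lambda_T+\ln\tfrac1\delta\big)\Big).$$

In [1, Theorem 4.3] these exponents require sub-gaussian noise and a known $\Sigma$.

### 4.1 Proof sketch

The distance to $\theta_t^*$ responds well to perturbations, since it obeys the triangle inequality. The squared distance responds well to noise, since a centered step of size $\eta$ raises its mean by only $O(\eta^2)$. The potential $\varphi(x)=\sqrt{\|x\|^2+r^2}$ has both properties.

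Jensen's inequality turns the textbook bound for one clean, unclipped SGD step into a contraction of $\varphi-2r$. The actual step differs from this ideal step through drift, clipping and corruption. Each adds a term that does not involve the current error. Finally, we center the scalar value of the potential after the step. Its fluctuation is at most $2\eta\lambda$ wherever the iterate lies, so one exponential moment finishes the proof.

## 5 Insights and remarks

**The diameter:** Inequality (5) below shows that the assumptions force $\mathcal D\le2G/m$. Hence (2) is consistent with the lower bound $\Omega(\Lambda_T\mathcal D)$ of [1, Proposition 2.6]. When $\Lambda_T=0$ the diameter is absent from (2), as in [1, Corollary 5.4].

**Cases that need no extra work:** The argument in [1] uses $\nabla\mathcal R_t(\theta_t^*)=0$, and its one-step estimate needs $\eta\le1/(M+m)$. Its Equation (22) also omits the cross term between error and drift. Our proof allows minimizers on the boundary and every $\eta>0$, and no such cross term appears.

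## 6 Related Work

The closest work is [1], and we know of no other proof of its theorem. Its induction follows the analyses of Gorbunov et al. [2] and Tsai et al. [3] for a fixed objective. In that setting Nguyen et al. [4] replace induction and union bounds by a supermartingale, and [5, 6] obtain sharper rates. Cutler et al. [7] track a drifting minimizer under light tails, using the moment generating function method of [8] on the squared distance. Dynamic regret in function values under heavy tails is studied in [9, 10], and corrupted gradients against a fixed comparator in [11]. None of these results treats drift, heavy tails and corruptions together. Even the induction-free arguments [4, 7] must handle martingale increments that scale with the current error, a step that is absent here.

Our ingredients are classical. Contracting the unsquared distance and paying for drift by the triangle inequality is the noiseless argument of Mokhtari et al. [12]. Combining expected decrease of a potential with controlled increments goes back to Hajek [13], and Law et al. [14] apply this to SGD on sharp objectives. The function $\varphi$ is, up to normalization, the pseudo-Huber loss, and its exponential is a standard Lyapunov function for Langevin algorithms [15]. Lemma 8.3 is the usual proof of Freedman's inequality [16] with a fixed exponent. Our contribution is to show that, with this potential, these tools suffice for the whole theorem of [1].

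## 7 Conclusions and Open Problems

A Lipschitz potential reduces the analysis of clipped SGD under drift, heavy tails and corruptions to a linear scalar recursion. We leave two questions.

- Can the best choice of $\alpha$ and $\beta$ in (2) be matched without knowing $\Phi_T$ and $\Lambda_T$? The question for $\alpha$ is raised in [1].
- The clipping level trades $T\sigma^2/\lambda$ against $\lambda\Lambda_T$. What is the optimal joint dependence on $T$, $\Phi_T$ and $\Lambda_T$ over all online estimators?

## 8 Theorem statement and proof in the general case

**Theorem 8.1.** *Run (1) with any $\eta>0$ and $\lambda\ge2G$. Put $H=\min\{T,2/(\eta m)\}$ and $\kappa=\min\{2\eta\lambda,\mathcal D\}$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T\le2sT\sqrt{\frac\eta m}+H\left(l_1+\Phi_T+\kappa\Lambda_T+\frac{\eta\sigma^2T}{\lambda}+2\eta\lambda\ln\frac1\delta\right).\tag{4}$$

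Optimality of $\theta_t^*$ and strong convexity give, for $\theta\in\Theta$,
$$\langle\nabla\mathcal R_t(\theta),\theta-\theta_t^*\rangle\ge\langle\nabla\mathcal R_t(\theta)-\nabla\mathcal R_t(\theta_t^*),\theta-\theta_t^*\rangle\ge m\|\theta-\theta_t^*\|^2.\tag{5}$$
In particular $l_t\le G/m$, so the first term of (4) already bounds the regret when $\eta m>1$. From now on, $\gamma:=\eta m\le1$.

### 8.1 Notations

Let $\mathbb E_t$ denote expectation given $Z_1,\dots,Z_{t-1}$. These samples determine $\theta_{t-1}$ and are independent of $Z_t$. The clean gradient $g_t=\nabla\mathcal L(Z_t,\theta_{t-1})$ therefore has conditional mean $\mu_t=\nabla\mathcal R_t(\theta_{t-1})$, with
$$\|\mu_t\|\le G\le\lambda/2,\qquad \mathbb E_t\|g_t-\mu_t\|^2\le\sigma^2,\qquad \mathbb E_t\|g_t\|^2\le s^2.$$
Set $r=s\sqrt{\eta/m}$ and $\rho=1-\gamma/2$, and define
$$\varphi(x)=\sqrt{\|x\|^2+r^2},\qquad f_t(g)=\varphi\big(\Pi(\theta_{t-1}-\eta g)-\theta_t^*\big).$$
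Since $\varphi(x)$ is the norm of $(x,r)$, the function $\varphi$ is 1-Lipschitz and $f_t$ is $\eta$-Lipschitz. Finally, let
$$V_t=\varphi(\theta_t-\theta_t^*),\qquad Y_t=f_t(\mathrm{clip}(g_t)),\qquad \xi_t=Y_t-\mathbb E_tY_t.$$
Thus $Y_t$ is the value that $V_t$ would take if round $t$ were left uncorrupted.

### 8.2 The one-step recursion

**Lemma 8.2.** *For $t\ge2$,*
$$V_t-2r\le\rho\,(V_{t-1}-2r)+\|\theta_t^*-\theta_{t-1}^*\|+\frac{\eta\sigma^2}{2\lambda}+\kappa\mathbf 1_{C_t\ne0}+\xi_t.$$

*Proof.* **Plain SGD.** Let $u=\theta_{t-1}-\theta_t^*$ and $U=\varphi(u)\ge r$. Drop the projection, which fixes $\theta_t^*$, and use (5) together with $\eta^2s^2=\gamma r^2$:
$$\mathbb E_t[f_t(g_t)^2]\le r^2+\mathbb E_t\|u-\eta g_t\|^2\le r^2+(1-\gamma)\|u\|^2+\eta^2s^2=(1-\gamma)U^2+2\gamma r^2.\tag{6}$$
The right side is at most $(1-\gamma)U^2+2\gamma rU+\gamma^2(U/2-r)^2=(\rho U+\gamma r)^2$. By Jensen's inequality, $\mathbb E_tf_t(g_t)\le\rho U+\gamma r$.

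**Drift.** As $\varphi$ is 1-Lipschitz, $U\le V_{t-1}+\|\theta_t^*-\theta_{t-1}^*\|$.

**Clipping.** Since $x-\lambda/2\le x^2/(2\lambda)$ for all real $x$,
$$\|g_t-\mathrm{clip}(g_t)\|=(\|g_t\|-\lambda)_+\le(\|g_t-\mu_t\|-\lambda/2)_+\le\frac{\|g_t-\mu_t\|^2}{2\lambda}.$$
As $f_t$ is $\eta$-Lipschitz, $\mathbb E_tY_t\le\mathbb E_tf_t(g_t)+\eta\sigma^2/(2\lambda)$.

**Corruption.** Two clipped steps from $\theta_{t-1}$ end at points of $\Theta$ that are at most $2\eta\lambda$ apart. Hence $V_t\le Y_t+\kappa\mathbf 1_{C_t\ne0}$ on every sample path.

Write $Y_t=\mathbb E_tY_t+\xi_t$, chain the four bounds, and use $\gamma r=2r(1-\rho)$. ∎

### 8.3 The martingale term

**Lemma 8.3.** *For deterministic weights $w_t\in[0,H]$, with probability at least $1-\delta$,*
$$\sum_{t=2}^Tw_t\xi_t\le H\left(\frac{\eta\sigma^2T}{2\lambda}+2\eta\lambda\ln\frac1\delta\right).$$

*Proof.* Given the past, $Y_t$ lies in an interval of length $2\eta\lambda$, so $|\xi_t|\le2\eta\lambda$. Since $f_t\circ\mathrm{clip}$ is $\eta$-Lipschitz,
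$$\mathbb E_t\xi_t^2\le\mathbb E_t\big[(Y_t-f_t(\mathrm{clip}(\mu_t)))^2\big]\le\eta^2\sigma^2.$$
Let $x_t=w_t\xi_t/(2\eta\lambda H)\in[-1,1]$. On this interval $e^x\le1+x+x^2$, so $\mathbb E_te^{x_t}\le e^{\sigma^2/(4\lambda^2)}$. The tower property gives $\mathbb E\,e^{\sum_tx_t}\le e^{T\sigma^2/(4\lambda^2)}$. By Markov's inequality, $\sum_tx_t\le T\sigma^2/(4\lambda^2)+\ln(1/\delta)$ with probability at least $1-\delta$. Multiply by $2\eta\lambda H$. ∎

### 8.4 Proof of Theorem 8.1

Let $w_t=1+\rho+\dots+\rho^{T-t}\le H$. Unroll Lemma 8.2 and sum over time. Since $l_t\le V_t$ and $V_1-2r\le l_1$,
$$\mathrm{Reg}_T-2rT\le w_1l_1+\sum_{t=2}^Tw_t\Big(\|\theta_t^*-\theta_{t-1}^*\|+\frac{\eta\sigma^2}{2\lambda}+\kappa\mathbf 1_{C_t\ne0}\Big)+\sum_{t=2}^Tw_t\xi_t.$$
Bound the last sum by Lemma 8.3 and every other weight by $H$. This is (4). ∎

## 9 Recovering the statements of [1]

**Proof of Theorem 4.1 and Corollary 4.3.** Substitute $\eta$, $\lambda$ and $H\le2T^\alpha$ into (4). ∎

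**Proof of Corollary 4.2.** Put $\beta=\alpha/3$ in (2). For the drift term, use $T^\alpha\le T^{4\alpha/3}$. The three powers of $T$ in the noise term are at most $T^{1-\alpha/3}$, and $\ln(T/\delta)\ge\max\{\ln2,\ln(1/\delta)\}$. The minimum in the corruption term is at most the geometric mean $4T^{2\alpha/3}\sqrt{G\mathcal D/m}$. This gives (3) with $K=K(m,G,\sigma)$.

If $m\le1\le\min\{G,\sigma\}$, then $s$, $\sigma^2/G$ and $G$ are at most $\sqrt2(G\sigma)^2$. Also $1\le G\sigma/m^{3/2}$ and $\sqrt{G/m}\le G^2\sigma/m$, so $K$ is absolute. For $\alpha\le3/4$ we have $T^\alpha l_1\le T^{1-\alpha/3}G/m$, which the noise term absorbs. ∎

**Corollary 9.1 (Theorem 20.1 of [1], amended).** *Let $\eta>0$, $\lambda\ge2G$, $\sigma>0$ and $L=\ln(2T/\delta)$. With probability at least $1-\delta$, we have $\mathrm{Reg}_T\le AB\le A(B+B')$, where*
$$A=\frac{91\sigma}{\lambda\sqrt{m\eta}}+\boxed{\frac{2\lambda}{\sigma}}+2,$$
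$$B=\frac{2(l_1+\Phi_T)}{\eta m}+\boxed{7\sigma T\sqrt{\frac\eta m}}+\boxed{6\eta\lambda TL}+4\Lambda_T\sqrt{\frac{\lambda\mathcal D}{\eta m^2}},$$
$$B'=4\sigma T\sqrt{\frac{\eta}{\lambda m}}+\frac{3T\eta^{3/4}\sqrt{\lambda\sigma}\,L^{1/4}}{m^{1/4}}+3\sigma\sqrt{\frac{T\Phi_T}{\eta\lambda m^2}}+2\sqrt{\frac{\lambda T\Phi_T}{\eta}}+\frac{4\lambda\Lambda_T}{\eta m}.$$

The bound printed in [1] is $A(B+B')$ with the three boxes reading $2\lambda\sqrt m/\sigma$, $7\sigma T\eta/m$ and $6\eta\lambda T\sqrt L$. Our first two boxes are what the per-round bound in [1, Section 20.2] gives. The third accounts for a logarithm dropped in the last line of [1, Section 20.3].

*Proof.* Use $H\le2/(\eta m)$, $H\le T$ and $\kappa\le\sqrt{2\eta\lambda\mathcal D}$. The terms of (4) in $l_1+\Phi_T$, $\ln(1/\delta)$ and $\Lambda_T$ are then at most the first, third and fourth terms of $B$. Since $2s\le\lambda+2\sigma$, the other two terms sum to at most
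$$(\lambda+2\sigma)T\sqrt{\frac\eta m}+\frac{2\sigma^2T}{\lambda m}=\Big(\frac\lambda\sigma+2+\frac{2\sigma}{\lambda\sqrt{m\eta}}\Big)\sigma T\sqrt{\frac\eta m}\le A\,\sigma T\sqrt{\frac\eta m}.$$
As $A\ge2$, the claim follows. ∎

**Remark 9.2 (Small steps).** If $\eta\le1/M$, Theorem 8.1 holds with $s=\sigma$. Indeed, let $h=\mu_t-\nabla\mathcal R_t(\theta_t^*)$. Smooth convex functions satisfy the co-coercivity inequality $\|h\|^2\le M\langle h,u\rangle$, and optimality gives $\theta_t^*=\Pi(\theta_t^*-\eta\nabla\mathcal R_t(\theta_t^*))$. With (5), this yields
$$\mathbb E_t[f_t(g_t)^2]-r^2\le\|u-\eta h\|^2+\eta^2\sigma^2\le\|u\|^2-\eta\langle h,u\rangle+\eta^2\sigma^2\le(1-\gamma)\|u\|^2+\eta^2\sigma^2,$$
which replaces (6). In this range the first box can be deleted altogether.

## 10 The amendments are necessary

Nothing in this section is used above. All examples have $\theta_t^*=0$ and $\Phi_T=\Lambda_T=0$. Recall that $\Sigma$ is only an upper bound on the covariance. Examples 10.2–10.4 show that returning any one box to its printed form makes the bound $A(B+B')$ false.

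**Example 10.1 (The initial error).** Take $\mathcal L(z,\theta)=(\theta-z)^2/2$, $Z_t=0$, $\Theta=[0,1]$, $\theta_0=1$, $m=G=1$ and any $\sigma>0$. Under the tuning of Corollary 4.2, $\theta_t=(1-T^{-\alpha})^t$. Hence $\mathrm{Reg}_T\ge(1-1/e)(T^\alpha-1)$. For $\alpha>3/4$ this exceeds $T^{1-\alpha/3}$ by a power of $T$. For $\alpha>0$ it also stays positive as $\sigma\to0$, while the expression in [1, Theorem 5.1] tends to zero.

**Example 10.2 (The first box).** Let $T\ge4$, $m=1/T$, $\eta=\sqrt T$, $\lambda=4$, $\sigma=T^{-1/4}$ and $\delta=1/2$. Let $\Theta\subset\mathbb R^2$ be the disc of radius $T$ about the origin. Take
$$\mathcal L(z,\theta)=\tfrac m2\|\theta\|^2+\psi(\langle z,\theta\rangle),\qquad \psi'(x)=\min\{1,4x_+/\eta\}.$$
Each $\mathbb P_t$ is a point mass at a unit vector $z_t$, so $G=2$ is valid.

Start with $\|\theta_0\|^2=\eta/(4m)$. The trajectory is deterministic, so we may choose $z_t$ in advance with $\langle z_t,\theta_{t-1}\rangle=\eta/4$. Before projection, the next iterate has squared norm at least $(1-2\eta m)\|\theta_{t-1}\|^2+\eta^2/2$. Thus $\|\theta_t\|^2\ge\eta/(4m)$ for all $t$, which keeps the choice of $z_t$ possible and gives $\mathrm{Reg}_T\ge T^{7/4}/2$. With the printed first box, $A=O(1)$ and $B+B'=O(T^{3/2}\ln T)$.

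**Example 10.3 (The second box).** Take $\mathcal L(z,\theta)=c(\theta-z)^2/2$, $\Theta=[0,1]$ and $\theta_0=1/3$. Let $Z_t=1$ with probability $3/4$, and $Z_t=-3$ otherwise. Then $m=G=c$ and $\sigma=\sqrt3\,c$. Choose $\lambda=2c$, $\gamma=\eta c=T^{-1/2}$ and $\delta=1/10$.

A step sends $\theta$ to $\theta+\gamma(1-\theta)$ or to $(\theta-2\gamma)_+$. So $\mathbb E\theta_t\ge(1-3\gamma/4)\mathbb E\theta_{t-1}+\gamma/4$, and $\mathbb E\theta_t\ge1/3$ for all $t$. Since $\mathrm{Reg}_T\le T$, we get $\mathrm{Reg}_T\ge T/6$ with probability at least $1/5$. With the printed second box, $A(B+B')=O(T/\sqrt c)+o(T)$. This is below $T/6$ for large $c$ and $T$.

**Example 10.4 (The third box).** Take $\mathcal L(z,\theta)=(\theta-z)^2/2$, $\Theta=[0,1]$, $\theta_0=0$, $m=G=1$, $\lambda=2$ and $\eta=1/T$. Let $Z_t$ equal $2$ and $-2$ with probability $q=1/(2\sqrt T)$ each, and $0$ otherwise. Then $\sigma=2T^{-1/4}$. Set $\delta=q^T/2$, so that $L=O(T\ln T)$.

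With probability $2\delta$ every sample equals $2$. On this event $l_1\le2/T$ and $\theta_t\ge t/T$, so $\mathrm{Reg}_T\ge T/2$. With the printed third box, $A=O(T^{1/4})$ and $B+B'=O(\sqrt{T\ln T})$, whose product is $o(T)$.
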